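# MIRE: Minority Reweighting for Attribute-Efficient Learning of Halfspaces under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A halfspace that depends on $s$ of $d$ features can be learned under Tsybakov noise from about $s\log d$ examples if computation is free. For noise exponents $\alpha\le 1/2$, which include Manski's binary choice model, known polynomial-time guarantees require a number of examples polynomial in $d$. We give a polynomial-time learner whose sample size is polylogarithmic in $d$ for every $\alpha$. It trains a perceptron on reweighted groups where the current classifier does worst, a procedure we call minority reweighting (MIRE). We also find a threshold. Up to logarithms, the sample size is linear in $s$ for $\alpha>1/3$ and quadratic in $s$ for $\alpha\le1/3$, and efficient statistical query algorithms cannot avoid the jump. For all $\alpha\le1/2$, our label and sample bounds match our statistical query lower bounds in both sparsity and accuracy.

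## 1 Introduction

A learner is *attribute-efficient* if its sample size is polynomial in the number $s$ of relevant features and polylogarithmic in the total number $d$. Polynomial-time learners of this kind exist for halfspaces when the label noise stays bounded away from $1/2$ [2, 3, 4]. Tsybakov noise [5] drops this requirement: a small part of the population may have almost random labels. An exponent $\alpha\in(0,1)$ controls the size of that part, and smaller $\alpha$ is harder.

Known perceptron and gradient analyses stop at $\alpha=1/2$ [6] or $\alpha=1/3$ [7]. The polynomial-time algorithm of [8] covers every $\alpha$, but uses polynomially many examples in $d$. This leaves two questions. Is attribute-efficient learning possible in polynomial time for every $\alpha$? If so, how many examples does it take?

Our method has a parallel in an observation of Chari, Ba, Athreya and Kadambi [1], whose terminology we borrow. They define a minority as the group on which a task is performed worse. In a one-dimensional model, they show that a minority sample can move a perceptron toward the majority's ideal threshold faster than a majority sample does. Their groups are given in advance.

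We let the learner construct the groups. Reweighting the inputs does not move the Bayes boundary, so a constructed group has no domain gap. A semidefinite program finds a group near the current boundary on which the classifier does poorly. Repeating this logarithmically many times produces a mixture on which the perceptron always moves toward the target.

### 1.1 Contributions

- For $\alpha>1/3$, we give a learner whose cost is linear in $s$. It also improves the accuracy exponents of [6, 7] (Key Result 1).
- For every $\alpha$, we give a learner whose cost is quadratic in $s$ (Key Result 2). To our knowledge, no polynomial-time attribute-efficient guarantee was known for any $\alpha\le1/2$.
- We prove that the better of the two bounds matches a statistical query lower bound. In particular, the barrier at $\alpha=1/3$ reflects a change in the problem itself (Key Result 3).

The table omits logarithmic factors.

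| Method | Range | Labels for error $\varepsilon$ |
|---|---|---|
| Diakonikolas et al. [8] | all $\alpha$ | $(d/\varepsilon)^{O(1/\alpha)}$ |
| Zhang and Li [6] | $\alpha>1/2$ | $d\,\varepsilon^{-(2-2\alpha)/(2\alpha-1)}$ |
| Li and Zhang [7] | $\alpha>1/3$ | $d\,\varepsilon^{-(8-6\alpha)/(3\alpha-1)}$ |
| Theorem 1 | $\alpha>1/3$ | $s\,\varepsilon^{-(4-4\alpha)/(3\alpha-1)}$ |
| Theorem 2 | all $\alpha$ | $s^2\,\varepsilon^{-(2-2\alpha)/\alpha}$ |
| Theorem 3 (lower bound) | $\alpha\le1/2$, or $\varepsilon\ge s^{-1/2}$ | the smaller of the previous two rows |

### 1.2 Outline of Theoretical Scope

Theorems 1 and 2 concern homogeneous halfspaces under the well-behaved marginals used in [6, 7]. They bound both the examples drawn and the labels requested, so they apply to passive and active learning. Theorem 3 already holds for the standard Gaussian marginal. It is unconditional within the statistical query model. The main text sketches the arguments, and the supplement proves them in full.

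## 2 Related Work

**Halfspaces with Tsybakov noise:** Optimal statistical rates are attained by methods that are not computationally efficient [5, 9, 10]. Diakonikolas et al. [8, 11] introduced nonnegative reweightings as certificates that a halfspace is wrong, and [8] also uses second moments of the labels. These works are the closest to our Key Result 2. Zhang and Li [6] analyze perceptron updates in a band. Li and Zhang [7] identify the band width and signal size that work for $\alpha>1/3$, and the drift estimate in our Theorem 1 is a version of theirs. Our reweightings differ from certificates because no single one has to prove anything. Progress comes from a telescoping sum over all of them.

**Attribute efficiency:** Awasthi et al. [2], Zhang [3], and Zhang, Shen and Awasthi [4] learn sparse halfspaces under bounded noise. We borrow thresholded initialization, shrinking constraint sets and mirror descent from this line. The method of [6] builds on [4] and admits a sparse variant, but its analysis requires $\alpha>1/2$. Mukherjee, Banerjee and Ritov [12] obtain near-minimax rates for the sparse binary choice model using the penalized maximum score estimator. We seek polynomial running time under the same kind of noise condition.

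**Computational gaps:** Gaps between $s$ and $s^2$ are familiar from sparse PCA [13], whose semidefinite relaxation [14] we adapt. Our lower bound uses the hidden-direction method of [15]. Moment matching for Massart halfspaces appears in [16]. The new element is a noise pattern that cancels the perceptron's drift exactly while keeping the other low-degree signals small.

## 3 Computational Origins of the Sparsity Threshold

Examples are pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $d\ge3$. Write $\mu(x)=\mathbb E[y\mid x]$ and
$$\kappa=(1-\alpha)/\alpha .$$
Thus $\alpha=1/2$ means $\kappa=1$, and $\alpha=1/3$ means $\kappa=2$. We assume the following.

- **Assumption 1 (well-behaved marginal).** Every two-dimensional orthogonal projection of $x$ has density at most $U$ everywhere and at least $L$ on the centered disc of radius $R$. For every unit vector $a$, $\Pr(|a\cdot x|\ge t)\le e^{1-t/\lambda}$.
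- **Assumption 2 (sparse target, Tsybakov noise).** Some $s$-sparse unit vector $w^*$ satisfies $\mu(x)\,(w^*\cdot x)\ge0$ almost surely. Also, $\Pr(|\mu(x)|\le t)\le At^{1/\kappa}$ for all $t>0$.

The parameters $L,R,U,\lambda,A,\alpha$ are fixed constants. The learner knows them and $s$. The notation $\tilde O$ hides constants and powers of $\log(d/(\varepsilon\delta))$, which may depend on these parameters.

**Definition 1 (Errors).** *The disagreement of a classifier $\hat h$ is $\Pr(\hat h(x)\ne\operatorname{sign}(w^*\cdot x))$. Its excess error is $\mathbb E[|\mu(x)|\,\mathbf 1\{\hat h(x)\neq\operatorname{sign}(w^*\cdot x)\}]$.*

Excess error is at most disagreement. We prove upper bounds for disagreement and lower bounds for excess error, so every result holds for both.

**Definition 2 (Drift).** *A group is a nonnegative weight function $q(x)$. Its drift from a current vector $w$ toward a target $w^\circ$ is $\mathbb E[q(x)\,y\,x\cdot(w^\circ-w)]$.*

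If $w^\circ$ is a positive multiple of $w^*$, the drift equals
$$\mathbb E\big[q\,|\mu|\,|w^\circ\cdot x|\big]-\mathbb E\big[q\,y\,(w\cdot x)\big].\tag{1}$$
The first term is nonnegative for every group. The second is the current classifier's weighted margin, and it is the only obstacle to progress. This is why groups on which the classifier does poorly are useful.

**Definition 3 (Critical width).** *Let $\rho_\varepsilon=\varepsilon^{2/(2-\kappa)}$ if $\kappa<2$, and $\rho_\varepsilon=0$ otherwise. Reading negative powers of zero as infinity, put*
$$N_{\rm lab}=\min\{s^2\varepsilon^{-2\kappa},\ s\rho_\varepsilon^{-2\kappa}\},\qquad N_{\rm ex}=\min\{s^2\varepsilon^{-1-2\kappa},\ s\rho_\varepsilon^{-1-2\kappa}\}.$$

### Key Result 1: Above one third, a thin band is a good enough group

**Theorem 1.** *Let $\alpha>1/3$ and $\varepsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, a polynomial-time algorithm outputs an $s$-sparse halfspace with disagreement at most $\varepsilon$, with probability at least $1-\delta$. It draws $\tilde O(s\rho_\varepsilon^{-1-2\kappa})$ examples and requests $\tilde O(s\rho_\varepsilon^{-2\kappa})$ labels.*

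**Proof (Sketch).** Suppose the current error is $r$. Sample from a band of width $br$, and divide (1) by $r$. The first term, $S$, is at least of order $(br)^\kappa$. Anti-concentration bounds the second by $O(b\sqrt S)$. The drift is therefore positive when $b^2\ll(br)^\kappa$, which can be arranged if $\kappa<2$. A sparse perceptron converts this drift into convergence of its last iterate. See Supplement B. ∎

### Key Result 2: Minority reweighting works for every noise exponent

When $\alpha\le1/3$, the drift can vanish in every band around a wrong halfspace. The learner must then choose among the points inside the band.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\varepsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, a polynomial-time algorithm outputs an $s$-sparse halfspace with disagreement at most $\varepsilon$, with probability at least $1-\delta$. It draws $\tilde O(s^2\varepsilon^{-1-2\kappa})$ examples and requests $\tilde O(s^2\varepsilon^{-2\kappa})$ labels.*

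The power $\varepsilon^{-1-2\kappa}$ is the one that exhaustive empirical risk minimization attains for disagreement.

**Proof (Sketch).** Given a group $q_j$, find the nonnegative, approximately sparse quadratic $Q_j$ that minimizes the classifier's margin on $q_jQ_j$. The squared target margin is a feasible choice. Hence the second term of (1) for $q_jQ_j$ is at most a small multiple of the first term $S_j$ for $q_j$.

Clip $Q_j$ to form the next group $q_{j+1}$. The drift of $q_jQ_j$ is then at least a multiple of $S_{j+1}-S_j/2$. With geometric weights these bounds telescope. Each clipping alters only a small part of the band, so the last group still carries signal. See Supplement C. ∎

### Key Result 3: Statistical query algorithms cannot do better

We use two standard oracles.

- $\mathrm{VSTAT}(n)$ [17] takes $\psi(x,y)\in[0,1]$. It returns $p=\mathbb E\psi$ to within $\max\{1/n,\sqrt{p(1-p)/n}\}$. It models $n$ examples.
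- The active oracle [18] takes a filter $\chi(x)\in[0,1]$ and a function $\psi(x,y)\in[-1,1]$. Whenever $\mathbb E\chi\ge\tau_0$, it returns $\mathbb E[\chi\psi]/\mathbb E\chi$ to within $\tau$. It models $\tau^{-2}$ labels.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $M\ge2$, and let $A=4^{1/\kappa}$. There are $C,\varepsilon_0>0$ such that the following holds for all large $s$, all $d\ge s^2$ and all $\varepsilon\in[s^{-M},\varepsilon_0]$. Assume that $\alpha\le1/2$ or $\varepsilon\ge s^{-1/2}$.*

*Suppose an algorithm makes at most $s^{\ln s}$ queries. Suppose it achieves excess error at most $\varepsilon$, with probability at least $1/2$, on every instance with $x\sim N(0,I_d)$ that satisfies Assumption 2. Then:*

*(a) if it uses $\mathrm{VSTAT}(n)$, then $n\ge N_{\rm ex}/(\ln s)^C$;*

*(b) if it uses the active oracle with $\tau_0\ge s^{-M}$, then $\tau^{-2}\ge N_{\rm lab}/(\ln s)^C$.*

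The algorithm may output any classifier. When $d$ is polynomial in $s$, the query budget exceeds every polynomial in $d/\varepsilon$.

**Proof (Sketch).** Tilt a known halfspace in a hidden sparse direction. Near the known boundary, make the labels as noisy as Assumption 2 permits. Then make them slightly cleaner on a strip where the perceptron's pull points away from the target. This cancels the drift outside a band of width about $\rho_\varepsilon$, and everywhere when $\kappa\ge2$. A statistical query sees the remaining first-order signal attenuated by $s^{-1/2}$, and all higher-order signals attenuated by at least $s^{-1}$. See Supplement D. ∎

## 4 Verifying the Theory on Standard Models

**Log-concave features:** Every isotropic log-concave distribution satisfies Assumption 1 with absolute constants; see [6, 8]. Theorems 1 and 2 apply to all of them, without knowledge of the density.

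**Sparse binary choice:** Manski's model [19] sets $y=\operatorname{sign}(w^*\cdot x+\xi)$, where $\xi$ has conditional median zero. This gives $\mu(x)(w^*\cdot x)\ge0$. The usual soft-margin condition is the case $\alpha=1/2$. Up to logarithms, the error attainable from $n$ examples without computational limits is $(s/n)^{1/3}$ [12]. Theorems 1 and 2 attain
$$\min\{(s^2/n)^{1/3},\ (s/n)^{1/6}\}$$
in polynomial time. Theorem 3 matches both branches.

## 5 Discussion

**The threshold:** Fix a sufficiently small $\varepsilon$. For $\alpha>1/3$, $\tilde O(s)$ examples suffice. For $\alpha\le1/3$, $\tilde O(s^2)$ examples suffice, and efficient statistical query algorithms need that many up to logarithms. Exhaustive search needs only $\tilde O(s)$ examples on both sides, so the jump is computational.

**Limitations:** Theorem 3 does not rule out algorithms outside the statistical query model. We do not establish optimality when $d<s^2$, or when both $\alpha>1/2$ and $\varepsilon<s^{-1/2}$. The halfspaces are homogeneous, and the powers of the logarithms have not been optimized.

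**Conclusion:** Sparse halfspaces are attribute-efficiently learnable in polynomial time for every Tsybakov exponent. The learner achieves this by training on groups where its current classifier performs worst.

---

# Supplementary Contents

- Section A reduces learning to finding positive drift.
- Sections B, C and D prove Theorems 1, 2 and 3.

## A From Drift to Learning

In Sections A–C, let $K=\lceil C_1\ln(d/(\varepsilon\delta))\rceil$. Other constants depend only on the fixed parameters, and $C_1$ is chosen last. A quantity is *negligible* if it is at most $\mathrm{poly}(d,K,1/\varepsilon)\,e^{-cK}$. For large $C_1$, it is then below any prescribed power of $\varepsilon\delta/(dK)$.

Unmarked vector norms are Euclidean, and $\|X\|_1$ is the entrywise $\ell_1$ norm of a matrix. We describe convex programs as solved exactly. The estimates have inverse-polynomial slack, so polynomial-time approximate solutions suffice.

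### A.1 Initialization

Let $\bar m=\mathbb E[yx]$. The tail bound gives $\|\bar m\|\le e\lambda$. By the two assumptions, $|\mu|$ and $|w^*\cdot x|$ each exceed a positive constant with probability at least $3/4$. Hence
$$\bar m\cdot w^*=\mathbb E\big[|\mu|\,|w^*\cdot x|\big]\ge c_0>0 .$$

By Bernstein's inequality, $\tilde O(s)$ labeled examples estimate every coordinate of $\bar m$ to within $c_0/(4\sqrt s)$, except with negligible probability. Soft-threshold the estimate at that level to obtain $z$. Then $|z_i|\le|\bar m_i|$ for all $i$, and $\|z-\bar m\|_\infty\le c_0/(2\sqrt s)$. Since $\|w^*\|_1\le\sqrt s$, we get $z\cdot w^*\ge c_0/2$.

Set $w_0=z/\|z\|$ and $w^\circ=w^*/(w_0\cdot w^*)$. Then $w^\circ\cdot w_0=1$ and $1\le\|w^\circ\|\le C_0:=2e\lambda/c_0$.

### A.2 Band estimates

Let $w\cdot w_0=1$ and $\|w\|\le3C_0$. For every unit $a\perp w_0$, real $\beta$, and $h,t>0$,
$$\Pr(|w\cdot x|\le h)\ge ch\quad\text{if }h\le C_0,\tag{2}$$
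$$\Pr(|w\cdot x|\le h,\ |a\cdot x+\beta\,w\cdot x|\le t)\le4Uht,\tag{3}$$
$$\Pr(|w\cdot x|\le h)\le4UhK+e^{1-K/\lambda}.\tag{4}$$

The lower density bound gives (2). In (3), the component of $w$ orthogonal to $a$ has norm at least $w\cdot w_0=1$. The event is therefore a parallelogram of area at most $4ht$ in the plane spanned by $w$ and $a$. Taking $\beta=0$ and $t=K$, and adding the tail probability, gives (4).

### A.3 Epochs

An epoch starts with a radius $r$ and an $s$-sparse center $w_c$ satisfying $\|w_c-w^\circ\|\le r$. Initially $w_c=0$ and $r=C_0$. The convex set
$$\mathcal K=\{w:\ w\cdot w_0=1,\ \|w-w_c\|\le r,\ \|w-w_c\|_1\le\sqrt{2s}\,r\}$$
contains $w^\circ$, and its members have norm at most $3C_0$.

The epoch will find $w\in\mathcal K$ with $\|w-w^\circ\|\le r/4$. Keeping the $s$ largest coordinates of $w$ moves it by at most $r/4$, because $w^\circ$ is $s$-sparse. This gives a valid center for radius $r/2$.

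We stop when $r\le\varepsilon/K^3$, after $O(K)$ epochs, and output $w_c$. A disagreement requires $|w^\circ\cdot x|\le rK$ or $|(w_c-w^\circ)\cdot x|\ge rK$. By (4) and the tail bound, its probability is at most $4UrK^2+2e^{1-K/\lambda}\le\varepsilon$.

Fix an epoch, so that $\varepsilon/K^3<r\le C_0$. For $w\in\mathcal K$, write
$$\ell=\frac{w\cdot x}{r},\qquad \ell^\circ=\frac{w^\circ\cdot x}{r},\qquad v=\frac{w^\circ-w}{r}.$$
Then $\ell^\circ=\ell+v\cdot x$, $v\perp w_0$, $\|v\|\le2$ and $\|v\|_1\le\sqrt{8s}$. Call $w$ *far* if $\|v\|\ge1/16$.

**Lemma 1.** *Let $w$ be far and $0<b\le1$. Conditionally on $B=\{|\ell|\le b\}$,*
$$\Pr_B(|\ell^\circ|\le t)\le C_2t\quad\text{for all }t>0,\qquad \Pr_B\big(|\mu\ell^\circ|\ge c_2(br)^\kappa\big)\ge3/4 .$$

**Proof.** The first claim follows from (2) and (3) with $h=br$ and $a=v/\|v\|$. Assumption 2 and (2) give $\Pr_B(|\mu|\le t')\le A(t')^{1/\kappa}/(cbr)$. Take $t$ to be a small constant and $t'$ a small multiple of $(br)^\kappa$, so that both probabilities are at most $1/8$. ∎

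### A.4 The sparse perceptron

**Lemma 2.** *Let $0<\Delta\le1\le G$, with $G/\Delta\le\mathrm{poly}(d,K,1/\varepsilon)$. Suppose a procedure takes $w\in\mathcal K$ and returns $g$ with $\|g\|_\infty\le G$. Suppose also that $\mathbb E[g\cdot v\mid\text{past}]\ge\Delta$ whenever $w$ is far. Then $\tilde O(sG^2/\Delta^2)$ calls find $w\in\mathcal K$ with $\|w-w^\circ\|\le r/4$, except with negligible probability.*

**Proof.** Use the coordinates $u=(w-w_c)/r$, with target $u^\circ$. Put $p=1+1/\ln d$ and
$$\Psi(u)=\tfrac12\|u\|^2+\frac{\|u\|_p^2}{2000s}.$$
For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [20]. Also $\|u\|_1\le e\|u\|_p$. Thus $\Psi$ is $\sigma$-strongly convex in $\|\cdot\|_1$, with $\sigma=1/(1000e^2s\ln d)$.

Between points of $p$-norm at most $\sqrt{2s}$, the Bregman divergence of $\frac12\|\cdot\|_p^2$ is at most $4s$. So the Bregman divergence $D$ of $\Psi$ satisfies
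$$\tfrac12\|v\|^2\le D(u^\circ,u)\le\tfrac12\|v\|^2+0.004.\tag{5}$$

Let $\gamma=\sigma\Delta/(16G^2K)$. From any feasible point, run $T=\lceil5/(\gamma\Delta)\rceil$ steps of
$$u_{t+1}=\arg\min_{u\in(\mathcal K-w_c)/r}\{D(u,u_t)-\gamma\,g_t\cdot u\}.$$
Write $\Phi_t=D(u^\circ,u_t)$. The optimality condition and strong convexity give the usual mirror descent bounds
$$\Phi_{t+1}\le\Phi_t-\gamma\,g_t\cdot v_t+\frac{\gamma^2G^2}{2\sigma},\qquad \|u_{t+1}-u_t\|_1\le\frac{\gamma G}{\sigma}\le\frac1{16}.$$

We have $|g_t\cdot v_t|\le G\sqrt{8s}$. Apply Azuma's inequality to every time interval. Except with the negligible probability $T^2e^{-K}$, on each interval of length $N$ the sum of $g_t\cdot v_t$ falls below the sum of its conditional means by at most
$$8G\sqrt{sNK}\le N\Delta/4+64G^2sK/\Delta .$$
Our choice of $\gamma$ gives $\gamma^2G^2/(2\sigma)\le\gamma\Delta/4$ and $64\gamma G^2sK/\Delta=4\sigma s<0.001$. Therefore, if the iterates $t,\dots,t+N-1$ are all far,
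$$\Phi_{t+N}\le\Phi_t-\gamma N\Delta/2+0.001.\tag{6}$$

Since $\Phi_0\le2.004$, some iterate is not far. Let $t\le T$ be the last such index. If $t=T$, we are done. Otherwise $\|v_{t+1}\|\le1/8$, and (5) and (6) give $\Phi_T\le1/128+0.005<1/32$. By (5), $\|v_T\|\le1/4$. ∎

## B Proof for Theorem 1

Here $\kappa<2$. Put $b=c\,r^{\kappa/(2-\kappa)}$, with $c$ so small that $b\le1$ and $32C_2b^2\le c_2(br)^\kappa$.

Given $w$, draw examples until one lies in $B=\{|\ell|\le b\}$. Request its label and return $g=yx\,\mathbf 1\{\|x\|_\infty\le K\}$.

Suppose $w$ is far. Let $\tilde\mu=\mu\,\mathbf 1\{\|x\|_\infty\le K\}$ and $S=\mathbb E_B|\tilde\mu\ell^\circ|$. The truncation removes a negligible fraction of $B$. Lemma 1 therefore gives
$$S\ge c_2(br)^\kappa/2\ge16C_2b^2 .$$
It also gives $\mathbb E_B|\tilde\mu|\le C_2t+S/t$ for every $t>0$, and hence $\mathbb E_B|\tilde\mu|\le2\sqrt{C_2S}$. Since $\mu\ell^\circ\ge0$,
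$$\mathbb E[g\cdot v]=S-\mathbb E_B[\tilde\mu\ell]\ge S-2b\sqrt{C_2S}\ge S/2 .$$

Lemma 2 applies with $G=K$ and $\Delta=c'(br)^\kappa$. The epoch uses $\tilde O(s(br)^{-2\kappa})$ labels. By (2) and a Chernoff bound, it draws $\tilde O(s(br)^{-1-2\kappa})$ examples. Finally, $br=c\,r^{2/(2-\kappa)}$ and $r>\varepsilon/K^3$. Summing over the epochs proves the theorem. ∎

## C Proof for Theorem 2

### C.1 The sample

Each epoch uses one labeled sample for all its perceptron steps. Fix $w_1\in\mathcal K$, put $\ell_1=w_1\cdot x/r$, and let
$$\Omega=\{|\ell_1|\le3K,\ \|x\|_\infty\le K\}.$$
By (2) and (4), $cr\le\Pr(\Omega)\le CK^2r$. Draw $n$ points from $\Omega$ by rejection sampling and label them. We will take $n=\lceil s^2K^{C}r^{-2\kappa}\rceil$ for a large constant $C$. Write $\hat{\mathbb E}$ for the sample average.

For the analysis, let $\Omega'=\Omega\cap\{|\ell^\circ|\le5K\}$. For every $w\in\mathcal K$, including $w^\circ$, the difference $\ell-\ell_1$ is a linear form of Euclidean norm at most $2$. Hence $\Omega\setminus\Omega'$ and $\{|\ell|\le1\}\setminus\Omega'$ both have negligible probability.

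We may therefore condition on all $n$ points lying in $\Omega'$. They are then independent draws from the law conditioned on $\Omega'$. Denote expectation under that law by $\mathbb E'$. Conditioning on $x$ does not change $\mu$.

### C.2 The MIRE procedure

Set $\omega=c_3/K^2$ for a small constant $c_3$, and set $b=\omega/(10K)$. Given $w\in\mathcal K$, let $\Lambda=(1-|\ell|/b)_+$. Let $\mathcal Q_w$ consist of the quadratics
$$Q(x)=\ell^2+2\ell\,(\bar v\cdot x)+x^\top Xx$$
whose parameters satisfy
$$X\succeq\bar v\bar v^\top,\quad Xw_0=0,\quad \tfrac1{256}\le\operatorname{tr}X\le4,\quad\|\bar v\|_1\le\sqrt{8s},\quad\|X\|_1\le8s .$$

Start from $q_0=1$. For $j=0,\dots,K-1$, compute
$$Q_j\in\arg\min_{Q\in\mathcal Q_w}\hat{\mathbb E}[\Lambda q_jQ\,y\ell],\qquad q_{j+1}=q_j\min\{Q_j/\omega,1\},\qquad g_j=\hat{\mathbb E}[\Lambda q_jQ_j\,yx].$$
Each minimization is a semidefinite program. Return
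$$g=\sum_{j=0}^{K-1}2^{j-K}g_j ,$$
or return $g=0$ if $\mathcal Q_w$ is empty.

### C.3 Properties of the quadratics

**(i) The target is feasible.** If $w$ is far, the choice $\bar v=v$, $X=vv^\top$ shows that $(\ell^\circ)^2\in\mathcal Q_w$.

**(ii) Size.** We can write $Q=(\ell+\bar v\cdot x)^2+x^\top(X-\bar v\bar v^\top)x$. Hence $0\le Q\le2\ell^2+2x^\top Xx$. Wherever $\Lambda>0$, it follows that
$$(Q-10K^2)_+\le2(x^\top Xx-4K^2)_+ .\tag{7}$$

**(iii) Small values are rare.** The constraints force $\bar v\perp w_0$. Diagonalize $X-\bar v\bar v^\top$ in the expression in (ii), and use $\operatorname{tr}X\ge1/256$. This gives
$$Q\ge\frac1{256}\sum_i\pi_i\,(a_i\cdot x+\beta_i\,w\cdot x)^2$$
for a probability vector $\pi$, unit vectors $a_i\perp w_0$ and real numbers $\beta_i$. If $Q<\omega$, then terms of total weight at least $1/2$ satisfy $|a_i\cdot x+\beta_iw\cdot x|\le\sqrt{512\omega}$. For $B=\{|\ell|\le b/2\}$, inequalities (2) and (3) and Markov's inequality give
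$$\Pr_B(Q<\omega)\le C\sqrt\omega\le\frac1{8K},\tag{8}$$
provided $c_3$ is small enough.

**(iv) Coefficients.** Let $\xi=(\ell_1,x)$, so that $\|\xi\|_\infty\le3K$ on $\Omega$. As a linear form in $\xi$, the function $\ell$ has coefficient $\ell_1$ norm at most $1+\sqrt{8s}$. As quadratic forms in $\xi$, both $Q$ and $x^\top Xx$ have coefficient $\ell_1$ norm at most $(1+2\sqrt{8s})^2\le45s$. In particular, $\|g\|_\infty\le G:=405sK^3$.

### C.4 Uniform convergence

For arbitrary $w\in\mathcal K$, $j<K$ and $Q_0,\dots,Q_j\in\mathcal Q_w$, form $q_j$ as above. Let $X_j$ be the matrix of $Q_j$, and define
$$F_1=\Lambda q_j\min\{Q_j,10K^2\}\,y\ell^\circ,\qquad F_2=\Lambda\ell\,q_j\,y(\ell^\circ)^2,\qquad F_3=(x^\top X_jx-4K^2)_+ .$$

**Lemma 3.** *For a constant $C_4$, put $\eta=sK^{C_4}/\sqrt n$. Except with negligible probability, all these functions satisfy $|\hat{\mathbb E}F_i-\mathbb E'F_i|\le\eta$. Moreover, $\mathbb E'F_3\le\eta$.*

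**Proof.** We use Maurer's inequality [21]. If each $h_i:\mathbb R^m\to\mathbb R$ is $L_0$-Lipschitz, and the $\sigma$'s are independent random signs, then
$$\mathbb E\sup_f\sum_i\sigma_ih_i(f(x_i))\le\sqrt2\,L_0\,\mathbb E\sup_f\sum_{i,k}\sigma_{ik}f_k(x_i).$$

At a fixed example in $\Omega'$, the values $y$ and $\ell^\circ$ are fixed and $|\ell^\circ|\le5K$. Each $F_i$ is then a $\mathrm{poly}(K)$-Lipschitz function of at most $K+2$ statistics from the list $\ell,Q_0,\dots,Q_j,x^\top X_jx$.

By (iv), each statistic is a linear combination of at most $(d+1)^2$ fixed features bounded by $9K^2$, with coefficient $\ell_1$ norm at most $45s$. Its normalized Rademacher average is therefore $O(sK^2\sqrt{\ln d/n})$. Each $F_i$ is bounded by $s\,\mathrm{poly}(K)$. Symmetrization, Maurer's inequality and McDiarmid's inequality prove the first claim.

For the second claim, diagonalize $X_j$ and use $\operatorname{tr}X_j\le4$:
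$$\mathbb E'F_3\le\frac{4}{\Pr(\Omega')}\sup_{\|a\|=1}\mathbb E\big((a\cdot x)^2-K^2\big)_+ .$$
This is negligible by Assumption 1. ∎

### C.5 The drift telescopes

Assume the event of Lemma 3, and let $w$ be far. Put
$$S_j=\mathbb E'[\Lambda q_j|\mu\ell^\circ|].$$
Since $v\cdot x=\ell^\circ-\ell$,
$$g_j\cdot v=\hat{\mathbb E}[\Lambda q_jQ_j\,y\ell^\circ]-\hat{\mathbb E}[\Lambda q_jQ_j\,y\ell].$$

For the first term, use (7), then $\mu\ell^\circ\ge0$ and $q_j\min\{Q_j,10K^2\}\ge\omega q_{j+1}$:
$$\hat{\mathbb E}[\Lambda q_jQ_j\,y\ell^\circ]\ge\hat{\mathbb E}F_1-10K\,\hat{\mathbb E}F_3\ge\omega S_{j+1}-21K\eta .$$

For the second term, use the minimality of $Q_j$ and property (i), then $|\ell|\le b$ and $|\ell^\circ|\le5K$:
$$\hat{\mathbb E}[\Lambda q_jQ_j\,y\ell]\le\hat{\mathbb E}F_2\le5Kb\,S_j+\eta=\tfrac\omega2S_j+\eta .$$

Thus $g_j\cdot v\ge\omega(S_{j+1}-S_j/2)-22K\eta$. Multiplying by $2^{j-K}$ and summing gives
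$$g\cdot v\ge\frac\omega2\big(S_K-2^{-K}S_0\big)-22K\eta .\tag{9}$$

It remains to bound $S_K$ from below. Consider $B=\{|\ell|\le b/2\}$, on which $\Lambda\ge1/2$.

- By (8), $q_K=1$ outside a fraction $1/8$ of $B$. This holds for the data-dependent $Q_j$ because (8) holds for every member of $\mathcal Q_w$.
- At most a fraction $1/8$ of $B$ lies outside $\Omega'$.
- By Lemma 1, $|\mu\ell^\circ|\ge c_2(br/2)^\kappa$ on at least $3/4$ of $B$.

All three favorable conditions hold on at least half of $B$. Hence
$$S_K\ge\frac{c_2}4\Big(\frac{br}2\Big)^{\kappa}\frac{\Pr(B)}{\Pr(\Omega')}\ge\frac{c\,b^{1+\kappa}r^\kappa}{K^2}\ge r^\kappa K^{-C_5}.$$

The term $2^{-K}S_0\le5K2^{-K}$ is negligible. With a large enough exponent in $n=\lceil s^2K^Cr^{-2\kappa}\rceil$, inequality (9) yields
$$g\cdot v\ge\Delta:=r^\kappa K^{-C_6}$$
simultaneously for all far $w\in\mathcal K$.

Lemma 2 completes the epoch with polynomially many calls to MIRE, all on the same sample. The epoch requests $n$ labels and draws $\tilde O(n/r)$ examples. Summing over the epochs proves the theorem. ∎

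## D Proof for Theorem 3

Fix an integer $k\ge2+M(2\kappa+2)$. Constants in this section depend only on $\alpha$ and $M$. The symbol $\lesssim$ hides such constants and powers of $\ln s$. Let $H_j$ be the orthonormal Hermite polynomials and $\varphi$ the standard normal density.

### D.1 The instances

Write $x=(x_1,x')$. Choose $s-1$ disjoint blocks of $s$ coordinates of $x'$. Draw a unit vector $v$ by selecting one uniform coordinate from each block and giving it the value $(s-1)^{-1/2}$.

Let $\theta=C_7\varepsilon$, where $C_7\ge1$ is fixed in D.2. We take $\varepsilon_0$ small after fixing all other constants. Put
$$t=x_1/\theta,\qquad u=v\cdot x' .$$
The target $\operatorname{sign}(t+u)$ is an $s$-sparse homogeneous halfspace.

For each $t>0$ there is a unique polynomial $P_t$ of degree less than $k$ such that, for $u\sim N(0,1)$,
$$\mathbb E[P_t(u)\mathbf 1\{|u|\le1\}H_j(u)]=\mathbb E[\mathbf 1\{u<-t\}H_j(u)],\qquad 0\le j<k .$$
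Indeed, the matrix of this linear system is a fixed positive definite Gram matrix. The right-hand sides tend to zero as $t\to\infty$. So there is a constant $t_0>1$ such that $|P_t|\le1/4$ on $[-1,1]$ for all $t>t_0$.

Let $b=(16\theta^\kappa)^{1/(2-\kappa)}$ if $\kappa<2$, and $b=0$ otherwise. For small $\theta$ we have $b\le1$. Put $\rho=\theta b$, which is a constant multiple of $\rho_\varepsilon$. For $t>0$, define
$$\mu(t,u)=\begin{cases}(\theta t)^\kappa\operatorname{sign}(t+u),&t<b,\\[4pt] (\theta t)^\kappa\Big[\operatorname{sign}(t+u)+\dfrac{2\cdot\mathbf 1\{-t<u<0\}}{e^{t^2/2}-1}\Big],&b\le t\le t_0,\\[8pt] \frac12\operatorname{sign}(t+u)+P_t(u)\mathbf 1\{|u|\le1\},&t>t_0 .\end{cases}$$
Extend it by $\mu(-t,-u)=-\mu(t,u)$. Instance $v$ has regression function $\mu_v(x)=\mu(t,u)$.

**Validity.** The added term in the middle case has height at most $4\theta^\kappa t^{\kappa-2}$. This is at most $1/4$, by the choice of $b$ if $\kappa<2$, and because $\theta$ is small if $\kappa\ge2$. Therefore $|\mu_v|\le3/4$ everywhere, and $\mu_v$ has the sign of $t+u$.

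Moreover, $|\mu_v|\ge|x_1|^\kappa$ when $|t|\le t_0$, and $|\mu_v|\ge1/4$ otherwise. For $z<1/4$, this gives $\Pr(|\mu_v|\le z)\le z^{1/\kappa}$. For $z\ge1/4$, we have $Az^{1/\kappa}\ge1$. So Assumption 2 holds.

**Hermite coefficients.** Let $a_j(t)=\mathbb E_u[\mu(t,u)H_j(u)]$. By the choice of $P_t$, we have $a_j(t)=0$ for $|t|>t_0$ and $1\le j<k$. For $|t|<b$, we have $|a_j(t)|\le\rho^\kappa$. For $t>0$,
$$\mathbb E[u\operatorname{sign}(t+u)]=2\varphi(t),\qquad\mathbb E[u\,\mathbf 1\{-t<u<0\}]=-\varphi(t)\big(e^{t^2/2}-1\big).$$
Hence $a_1(t)=0$ for $b\le|t|\le t_0$. This is the exact cancellation of the drift. Taking norms under the law of $x_1$,
$$\|a_1\|_\infty\le\rho^\kappa,\qquad\|a_1\|_2\le\rho^{\kappa+1/2}.\tag{10}$$

For $b\le|t|\le t_0$, the added term is supported on an interval of length $|t|$. Thus $|a_j(t)|\le C\theta^\kappa|t|^{\kappa-1}$ for $j<k$. We claim that, for $2\le j<k$,
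$$\|a_j\|_\infty\lesssim\theta^\kappa+\sqrt s\,\rho^\kappa,\qquad\|a_j\|_2\lesssim\theta^{\kappa+1/2}+\sqrt s\,\rho^{\kappa+1/2}.\tag{11}$$
If $\kappa\ge1$, the first terms suffice. If $\kappa<1$, the hypothesis $\varepsilon\ge s^{-1/2}$ gives $1/b\le1/\theta\le\sqrt s$. Then $\theta^\kappa b^{\kappa-1}\le\sqrt s\,\rho^\kappa$, which proves the first bound. The second follows from
$$\theta^{2\kappa+1}\int_b^{t_0}t^{2\kappa-2}\,dt\le\theta^{2\kappa+1}\ln(t_0/b)\max\{t_0^{2\kappa-1},b^{2\kappa-1}\}\lesssim\theta^{2\kappa+1}+s\rho^{2\kappa+1}.$$

### D.2 A fixed classifier serves few instances

Suppose $v\cdot v'\le1/2$, and note that $v\cdot v'\ge0$ always. The event
$$\{t_0<t<t_0+1,\ \ v\cdot x'<-t_0-1,\ \ v'\cdot x'>0\}$$
has probability at least $c_7\theta$, where $c_7>0$ depends only on $t_0$. On this event the two targets disagree, and both $|\mu_v|$ and $|\mu_{v'}|$ are at least $1/4$. The two excess errors of any classifier therefore sum to at least $c_7\theta/4$. Take $C_7=\max\{1,9/c_7\}$, so that this exceeds $2\varepsilon$.

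For fixed $v'$, we have $\mathbb E_v[v\cdot v']=1/s$. By Markov's inequality, any fixed classifier has excess error at most $\varepsilon$ on at most a fraction $2/s$ of the instances.

### D.3 A moment bound

Let $m=\lceil\ln^2s\rceil$, and write $\|\cdot\|_{(v)}$ for the $L^{2m}$ norm over the random choice of $v$.

**Lemma 4.** *Let $1\le j\le k$. Suppose vectors $Y_v$ in a Hilbert space satisfy $|\langle Y_v,Y_{v'}\rangle|\le\Gamma^2(v\cdot v')^j$. Then, for every fixed $f$,*
$$\|\langle f,Y_v\rangle\|_{(v)}\lesssim\|f\|\,\Gamma\,s^{-j/2}.$$

**Proof.** For independent $v$ and $v'$, the overlap $(s-1)\,v\cdot v'$ has law $\mathrm{Bin}(s-1,1/s)$. Its factorial moments are at most $1$. Its $N$th moment is therefore at most the number of partitions of an $N$-element set, which is at most $N^N$. By Cauchy–Schwarz,
$$\mathbb E_v\langle f,Y_v\rangle^{2m}=\big\langle f^{\otimes2m},\mathbb E_vY_v^{\otimes2m}\big\rangle\le\|f\|^{2m}\big(\mathbb E_{v,v'}\langle Y_v,Y_{v'}\rangle^{2m}\big)^{1/2}\le(\|f\|\Gamma)^{2m}\Big(\frac{2mj}{s-1}\Big)^{mj}.$$
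Take the $2m$th root. ∎

Define a reference distribution with the same marginal and with regression function $\mu_0(x)=a_0(t)$. It does not depend on $v$. Decompose
$$\mu_v-\mu_0=\sum_{j=1}^{k-1}a_j(t)H_j(v\cdot x')+R_v .\tag{12}$$
We use the identity $\mathbb E[H_i(v\cdot x')H_j(v'\cdot x')]=\mathbf 1\{i=j\}(v\cdot v')^j$. It shows that Lemma 4 applies to the $j$th term of (12) with $\Gamma=\|a_j\|_2$. It also applies to $R_v$, with exponent $k$ and $\Gamma=1$.

### D.4 The reference answer is almost always legal

**Passive queries.** For a query $\psi$, let $f(x)=(\psi(x,1)-\psi(x,-1))/2$. Its mean under instance $v$ differs from its reference mean by $\mathbb E[f(\mu_v-\mu_0)]$. By (10)–(12) and Lemma 4,
$$\big\|\mathbb E[f(\mu_v-\mu_0)]\big\|_{(v)}\lesssim\|f\|_2\Big(\frac{\rho^{\kappa+1/2}}{\sqrt s}+\frac{\theta^{\kappa+1/2}}s+s^{-k/2}\Big)\lesssim\frac{\|f\|_2}{\sqrt{N_{\rm ex}}}.$$
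The last step uses the choice of $k$ and $\varepsilon\ge s^{-M}$.

If $p$ is the mean of $\psi$ under instance $v$, then
$$p(1-p)\ge\operatorname{Var}_v(\psi)\ge\mathbb E[f^2(1-\mu_v^2)]\ge\tfrac7{16}\|f\|_2^2 .$$
A random variable exceeds $e$ times its $L^{2m}$ norm with probability at most $e^{-2m}$. So, if $n<N_{\rm ex}/(\ln s)^C$ with $C$ large, the reference mean is a legal answer for all but a fraction $e^{-2m}$ of the instances.

**Active queries.** Let $p=\mathbb E\chi$, which is the same in every instance. We may assume $p\ge s^{-M}$, since otherwise any answer is legal. Put $f=\chi\cdot(\psi(\cdot,1)-\psi(\cdot,-1))/2$, so that $|f|\le\chi$. The true and reference answers differ by $\mathbb E[f(\mu_v-\mu_0)]/p$.

Let $f_t$ be the restriction of $f$ to a fixed value of $t$. Let $f_t^{=j}$ be its Hermite component of degree $j$ in $x'$. Gaussian hypercontractivity [22] states that $\|P\|_\nu\le(\nu-1)^{j/2}\|P\|_2$ for every polynomial $P$ of degree at most $j$ and every $\nu\ge2$. With Hölder's inequality and $|f_t|\le1$, it gives
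$$\|f_t^{=j}\|_2\le\nu^{j/2}\big(\mathbb E_{x'}|f_t|\big)^{1-1/\nu}.$$
Take $\nu=M\ln s$. Jensen's inequality then gives $\mathbb E_t\|f_t^{=j}\|_2\le\nu^{j/2}p^{1-1/\nu}\lesssim p$.

Apply Lemma 4 to $f_t^{=j}$ for each $t$, and integrate using Minkowski's inequality. For $1\le j<k$, this yields
$$\big\|\mathbb E[f\,a_j(t)H_j(v\cdot x')]\big\|_{(v)}\lesssim p\,\|a_j\|_\infty\,s^{-j/2}.$$
Since $\|f\|_2\le\sqrt p$, the remainder satisfies $\|\mathbb E[fR_v]\|_{(v)}\lesssim\sqrt p\,s^{-k/2}$. By (10), (11) and the choice of $k$,
$$\Big\|\frac{\mathbb E[f(\mu_v-\mu_0)]}p\Big\|_{(v)}\lesssim\frac{\rho^\kappa}{\sqrt s}+\frac{\theta^\kappa}s+s^{(M-k)/2}\lesssim\frac1{\sqrt{N_{\rm lab}}}.$$
So, if $\tau^{-2}<N_{\rm lab}/(\ln s)^C$, the reference answer is again legal for all but a fraction $e^{-2m}$ of the instances.

### D.5 Conclusion of the proof

Suppose the bound in (a) or (b) fails. Let the oracle give the reference answer whenever that answer is legal, and the true value otherwise.

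Fix the algorithm's randomness and run it on reference answers. This determines at most $s^{\ln s}\le e^m$ queries and one output, none of which depends on $v$. By D.4 and a union bound, this run coincides with the actual run on all but a fraction $e^{-m}$ of the instances. By D.2, its output succeeds on at most a fraction $2/s$ of them.

Averaging over the algorithm's randomness, its success probability on a random instance is at most $e^{-m}+2/s<1/2$. This contradicts the assumed guarantee. ∎
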